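\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}

\title{\LARGE\bf The Price of Uniformity in the Initial Time Is Polylogarithmic for Fixed-Step Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\mathcal{O}(1/k^2)$ guarantee of Nesterov's method presupposes that its clock starts together with the algorithm. We determine, up to a power of $\log k$, the best guarantee that holds \emph{uniformly} in the initial value of the clock. The setting is smooth convex minimization by fixed-step methods, that is, by linear dynamics with prescribed time-varying coefficients, arbitrary memory, and a bounded number of gradients per step. First, no schedule of nonnegative step sizes and momentum coefficients, with or without scheduled resets, has a uniform rate $o(1/k)$. Second, a ladder of resetting mechanisms, with two gradients per step and memory logarithmic in the clock, has the uniform rate $\mathcal{O}(k^{-2}\log^{2+\varepsilon}k)$. When the minimizer is unique, its output also tolerates small persistent gradient disturbances. Third, a logarithmic loss is unavoidable. Already on scalar quadratics, every uniform rate of every fixed-step method is at least of order $k^{-2}\log^{1/3}k$ for infinitely many $k$.
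\end{abstract}

\section{INTRODUCTION}
We consider the problem
\begin{equation}
\min~f(x),\qquad x\in\mathbb{R}^n,
\end{equation}
for a convex function $f$ with $L$-Lipschitz gradient. Nesterov's method \cite{Nesterov} solves it at the optimal rate $\mathcal{O}(1/k^2)$. Both this method and its continuous-time model \cite{Su},
\begin{equation}\label{ode}
\ddot{x}+\frac{3}{t}\dot{x}+\nabla f(x)=0,
\end{equation}
are driven by a clock. Poveda and Li \cite{PovedaLi} showed that the convergence of \eqref{ode} is not uniform in the initial value of this clock, and they linked this defect to instability under small disturbances. They restored uniform asymptotic stability by clock-driven resets. For costs that are not strongly convex, however, their accelerated bound covers only the first interval of flow, and it requires the clock to start at its lowest value. They interpreted this as a tradeoff between acceleration and robustness.

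Their work leads to a quantitative question: \emph{how fast can clock-driven gradient dynamics converge if a single estimate must hold for every initial time and every final time?} The question arises whenever an algorithm runs permanently in a loop and is not told when its task begins. Gradient descent has the uniform rate $\mathcal{O}(1/k)$, and oracle complexity forbids anything better than order $1/k^2$ \cite{Nesterov}. For fixed-step methods with a bounded number of gradients per step, we close this gap up to a power of $\log k$.

Theorem \ref{thm:barrier} shows that the usual momentum methods have no uniform rate $o(1/k)$, however their coefficients and resets are scheduled. Theorem \ref{thm:ladder} gives a method with uniform rate $\mathcal{O}(k^{-2}\log^{2+\varepsilon}k)$. Its output satisfies such an estimate from arbitrary initial states, measured in a weighted norm, and it has an explicit margin against gradient disturbances when the minimizer is unique. Theorem \ref{thm:lower} shows that no fixed-step method has the uniform rate $\mathcal{O}(1/k^2)$. Thus the non-uniformity of Nesterov's estimate is shared by every fixed-step method that attains it.

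Earlier work treats different versions of the question. Uniform asymptotic stability has been combined with acceleration through state-dependent switching \cite{Hustig}, which lies outside our class. Time-invariant methods are automatically uniform. They cannot accelerate with finite memory \cite{Arjevani}, although with infinite memory they can on quadratics \cite{Yarotsky}. Research on anytime guarantees \cite{Kornowski,Zhang,Tsai,Vernimmen} leaves the final time free but fixes the initial time. We know of no previous lower bound above order $1/k^2$ for uniform rates of general time-varying methods.

Several ingredients are borrowed. Running an algorithm on all dyadic time scales is familiar from strongly adaptive online learning \cite{Daniely}, and passing points down a hierarchy of restarted methods appears in \cite{Renegar}. Those schemes use the observed losses or costs to weight or trigger their components, whereas ours uses only the clock. Our gradient correction has the form of the control variate in \cite{Johnson}, with a different purpose. The main lower bound rests on a logarithmic integral of Bode type \cite{Seron}, taken over the curvature of the cost instead of over frequency.

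\subsection*{Notation}
The class $\mathcal{F}_L$ consists of the convex functions, in any dimension, that have an $L$-Lipschitz gradient and a minimizer. We write $x^*$ for any minimizer and $\tilde f:=f-f(x^*)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The corank of a projection is the dimension of its kernel.

\section{ON UNIFORM RATES FOR CLOCK-DRIVEN GRADIENT DYNAMICS}
\subsection{Fixed-Step Methods}
Continuous-time rates can be changed by rescaling time, so we count steps. Consider an algorithm that evaluates $q$ gradients per step and updates any number of stored vectors linearly, with scalar coefficients that depend only on the clock and on $L$. It is \emph{at rest at} $x^\circ$ if, as long as all gradients vanish, its state stays constant and its query points and output equal $x^\circ$. Eliminating the stored vectors gives the following description.

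\begin{definition}
A \emph{fixed-step method} with $q$ evaluations per step is given by real numbers $V_{il}$, $0\le l<i$, and $H_{tl}$, $0\le l<qt$. When it starts at rest at $x^\circ$ with clock value $s\in\mathbb{Z}_{\ge0}$, its queries and outputs are
\begin{subequations}\label{method}
\begin{align}
y_i&=x^\circ-\frac1L\sum_{l=qs}^{i-1}V_{il}\nabla f(y_l),\quad i\ge qs,\\
x_t&=x^\circ-\frac1L\sum_{l=qs}^{qt-1}H_{tl}\nabla f(y_l),\quad t\ge s.
\end{align}
\end{subequations}
Step $r$ consists of the evaluations $qr\le l<q(r+1)$. \QEDB
\end{definition}

The coefficients may be unbounded and of either sign. The essential point is that they do not depend on $s$. Explicit Runge--Kutta discretizations of \eqref{ode} are of this form, as are those of the hybrid dynamics in \cite{PovedaLi} with any prescribed reset times.

\begin{definition}
A function $\rho:\mathbb{Z}_{\ge1}\to\mathbb{R}_{>0}$ is a \emph{uniform rate} of a fixed-step method if
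\begin{equation}\label{uniform}
\tilde f(x_{s+k})\le\rho(k)\,L\,|x^\circ-x^*|^2
\end{equation}
for all $f\in\mathcal{F}_L$, all $x^\circ$, all $s\ge0$ and all $k\ge1$. \QEDB
\end{definition}

This is a quantitative form of uniform attractivity, required only of the output and only from rest. For instance, suppose that the algorithm rests at the minimizer of one cost, and that this cost is replaced by $f$ at an unknown time $s$. Then \eqref{uniform} bounds the recovery.

\subsection{Momentum and Scheduled Resets Do Not Suffice}
All proofs are collected in Section \ref{sec:proofs}.

\begin{thm}\label{thm:barrier}
Suppose that $H_{tl}\ge0$ for all $t,l$. If $q>1$, suppose also that the coefficients $V_{il}$ with $i$ and $l$ in the same step are uniformly bounded. Then the method has no uniform rate $\rho(k)=o(1/k)$. \QEDB
\end{thm}

The theorem covers every fixed-step method of the form
\[
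x_{k+1}=x_k+\beta_k(x_k-x_{k-1})-\alpha_k\nabla f(y_k)
\]
with $\alpha_k,\beta_k\ge0$. This includes long-step gradient descent, the heavy-ball method and Nesterov's method, with arbitrary scheduled resets of the momentum or of the counter. Acceleration needs large weights on past gradients. If the algorithm starts just before a heavily weighted evaluation, then one large initial gradient throws it far from the minimizer. The next section cancels that gradient with a negative weight.

\section{UNIFORM ACCELERATION VIA A LADDER OF RESETS}
\subsection{The Dynamics}
The method has levels $j=0,1,2,\dots$. Level $j$ repeatedly reads the point published by level $j+1$, improves it by $\ell_j:=2^j$ accelerated steps, and publishes the result.

The levels share the clock as follows. Fix nondecreasing powers of two $m_0,m_1,\dots$ with
\begin{equation}\label{kraft}
\sum_{j\ge0}1/m_j\le1,
\end{equation}
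and put $\tau_j:=m_j\ell_j$. Choose $r_j\in\{0,\dots,m_j-1\}$ so that the residue classes $r_j \bmod m_j$ are disjoint. A greedy choice works, because the earlier classes cover $m_j\sum_{i<j}1/m_i<m_j$ residues. Level $j$ acts at the clock values
\[
t=b\tau_j+im_j+r_j,\qquad b\ge1,\quad 0\le i<\ell_j.
\]
We call $i$ the \emph{phase}. The actions with a common $b$ form a \emph{run}, which lies in $[b\tau_j,(b+1)\tau_j)$. A level keeps its state when it does not act.

Level $j$ stores five vectors $(p_j,a_j,u_j,v_j,\gamma_j)$. In phase $0$ it first applies the reset
\begin{equation}\label{reset}
a_j,u_j\leftarrow p_{j+1},\qquad v_j\leftarrow0,\qquad\gamma_j\leftarrow\nabla f(a_j).
\end{equation}
In every phase $i$, with $\beta_i:=\max\{i-1,0\}/(i+2)$, it then computes
\begin{subequations}\label{step}
\begin{align}
y&=u_j+\beta_iv_j,\\
u_j^+&=y-\tfrac1L\big(\nabla f(y)-\nabla f(a_j)+\gamma_j\big),\label{gate}\\
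v_j^+&=u_j^+-u_j.
\end{align}
\end{subequations}
In the last phase it also sets $p_j\leftarrow u_j^+$. The output $x_t$ is the value of $p_0$ before step $t$.

The gradient $\nabla f(a_j)$ in \eqref{gate} is evaluated anew at each action, so $q=2$. In a run that includes its reset, the term $\gamma_j-\nabla f(a_j)$ vanishes and \eqref{step} is Nesterov's method. If the algorithm starts from rest in the middle of a run, then $\gamma_j=0$ and $y=a_j$, and the level stays still until its next reset. In this way a linear update discards the runs whose clock is wrong.

The state $z$ collects the vectors of all levels. Rest at $x^\circ$ means $p_j=a_j=u_j=x^\circ$ and $v_j=\gamma_j=0$ for all $j$. Level $j$ does not act before time $\tau_j\ge2^j$, so from rest only $\mathcal{O}(\log t)$ vectors need to be stored at clock value $t$. We measure a general state by
\begin{align*}
|z|_*:=\sup_j\max\big\{&|p_j-x^*|,\ |a_j-x^*|,\\
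&\ell_j|u_j-a_j|,\ \ell_j|v_j|,\ \ell_j^2|\gamma_j|/L\big\},
\end{align*}
which equals $|x^\circ-x^*|$ at rest.

\subsection{Convergence and Robustness}
Let $\nu(k)$ be the largest $\ell_j$ with $4\tau_j\le k$, and let $\nu(k):=1$ if there is none. For any $\varepsilon>0$, condition \eqref{kraft} allows $m_j=\mathcal{O}((j+1)^{1+\varepsilon/2})$. This choice gives
\begin{equation}\label{nu}
\frac1{\nu(k)^2}\le C_\varepsilon\frac{\log^{2+\varepsilon}(k+1)}{k^2},\qquad k\ge1.
\end{equation}

\begin{thm}\label{thm:ladder}
Let $f\in\mathcal{F}_L$, and start \eqref{reset}--\eqref{step} in the state $z$ at any clock value $s\ge0$. The following statements hold for all $k\ge0$.
\begin{enumerate}[(a)]
\item If $z$ is at rest at $x^\circ$, then $|x_{s+k}-x^*|\le|x^\circ-x^*|$ and
\[
\tilde f(x_{s+k})\le 2L|x^\circ-x^*|^2/\nu(k)^2.
\]
\item If $|z|_*\le R$, then $|x_{s+k}-x^*|\le6R$ and
\[
\tilde f(x_{s+k})\le72LR^2/\nu(k)^2.
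\]
\item Let $|z|_*\le R$ with $R>0$. Suppose that each gradient evaluation has an arbitrary error of norm at most
\begin{equation}\label{margin}
\delta\le\frac1{500R}\min_{|x-x^*|=R}\tilde f(x).
\end{equation}
Then $|x_{s+k}-x^*|\le48R$ and, for an absolute constant $C$,
\[
\tilde f(x_{s+k})\le C\big(LR^2/\nu(k)^2+\delta R\big).
\]
\end{enumerate}
\QEDB
\end{thm}

Items (a) and (b) give acceleration on the whole time axis, with no condition on the initial clock and no tuning to a horizon. The margin \eqref{margin} is positive whenever the minimizer is unique. Item (c) also covers measurement noise of size $\delta/L$ in the query points. If $f$ is $\mu$-strongly convex, then every $\delta$ is admissible with $R=\max\{|z|_*,1000\delta/\mu\}$, although the method does not use $\mu$. These estimates concern the output. We make no claim that the full state is uniformly stable in $|\cdot|_*$.

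\section{A LOGARITHMIC LOSS IS UNAVOIDABLE}
The logarithm in \eqref{nu} comes from \eqref{kraft}: every time scale receives its own share of the gradients. One might hope that a better design could reuse each gradient on all scales at no cost. The next theorem excludes this.

\begin{thm}\label{thm:lower}
For each $q$ there are $c_q,T_q>0$ with the following property. Suppose that a fixed-step method with $q$ evaluations per step satisfies \eqref{uniform} for all $s,k$ on the scalar quadratics $f(x)=\lambda Lx^2/2$, $0<\lambda\le1$. Then
\[
\max_{1\le k\le T}k^2\rho(k)\ge c_q(\log T)^{1/3}\qquad\text{for all }T\ge T_q.
\]
In particular, $\rho(k)\ge c_qk^{-2}(\log k)^{1/3}$ for infinitely many $k$. \QEDB
\end{thm}

No assumption is made on the memory, on the signs or sizes of the coefficients, or on the behavior of the query points. Rest states are particular initial states, so the theorem also limits every estimate of the type in Theorem \ref{thm:ladder}(b).

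The classical polynomial argument studies one initial time and one final time, and it cannot detect this loss. We instead arrange the responses for many pairs of times into a matrix polynomial. A suitable determinant of this matrix has degree at most $2qT$, whatever the size of the matrix. Its degree limits a logarithmic integral, and uniform acceleration forces each time scale to contribute separately to that integral.

\section{Conclusions}
For fixed-step methods on smooth convex functions, the best rate that is uniform in the initial time is $1/k^2$ up to a power of $\log k$, and some such factor is necessary. Nonnegative momentum with scheduled resets does not improve on the order $1/k$. A ladder of resets with a gradient correction attains the near-optimal rate, together with a margin against gradient disturbances when the minimizer is unique. Our bounds leave the exact power of the logarithm between $1/3$ and $2$. We also do not know whether a time-varying fixed-step method with bounded memory can have a uniform rate $o(1/k)$.

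\section{Proofs}\label{sec:proofs}
After dividing $f$ and the gradient errors by $L$, we may take $L=1$ throughout.

\subsection{Proof of Theorem \ref{thm:barrier}}
We test the method on Huber-type functions, as is done for anytime gradient-norm bounds in \cite{Vernimmen}. Let $\rho$ be a uniform rate and fix $T$. For $1\le k\le T$, let $h_k$ be the sum of the weights $H_{Tl}$ over step $T-k$, and put $D_k:=h_1+\dots+h_k$. In both tests the method starts at time $T-k$ from $x^\circ=1$, and $x^*=0$.

First take $f'(x)=\max\{-g,\min\{x,g\}\}$ with $g=1/(2D_k+2)$. Since the weights are nonnegative, $x_T\ge1-gD_k=\frac12+g$. Hence $\tilde f(x_T)\ge g/2$, and
\begin{equation}\label{huber}
\rho(k)\ge\frac1{4(D_k+1)}.
\end{equation}

Next, let $A$ bound the sums $\sum_l|V_{il}|$ over the indices $l<i$ in the same step as $i$. Put $\lambda:=1/(1+3A)$ and suppose that $\lambda h_k\ge4$. Take $f'(x)=\max\{\lambda x,-g\}$ with $g=\lambda h_k/(8D_k)$. By induction, all queries of the first step lie in $[\frac12,\frac32]$, so their gradients are at least $\lambda/2$. All later gradients are at least $-g$. Therefore
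\[
x_T\le1-\lambda h_k/2+gD_k\le-\lambda h_k/8.
\]
Since $g/\lambda\le1/8\le|x_T|$, we obtain
\[
\rho(k)\ge g|x_T|/2\ge\lambda^2h_k^2/(128D_k).
\]
Thus in all cases $\lambda h_k\le4+12\sqrt{\rho(k)D_T}$. Summing over $k$ gives
\[
\lambda D_T\le4T+12\sqrt{D_T}\sum_{k=1}^T\sqrt{\rho(k)}.
\]
If $\rho(k)=o(1/k)$, this yields $D_T=\mathcal{O}(T)$ as $T\to\infty$, which contradicts \eqref{huber} with $k=T$. \QEDA

\subsection{Proof of Theorem \ref{thm:ladder}}
We allow gradient errors of size $\delta\ge0$ and write $\phi:=\sqrt{2\tilde f}$. A run is \emph{complete} if it begins at or after time $s$. It is \emph{interrupted} if it begins before $s$ and ends at or after $s$.

\emph{Step 1: Complete runs.} This is the standard inexact analysis, compare \cite{Schmidt}. Let $F\in\mathcal{F}_1$ have minimum zero, and let $u^+=y-\nabla F(y)-e$. Convexity and smoothness give, for every $x$,
\begin{align}
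F(u^+)\le{}&F(x)+\tfrac12|y-x|^2-\tfrac12|u^+-x|^2\notag\\
&+|e|\,|u^+-x|.\label{basic}
\end{align}
Suppose that $y=u+\beta v$ with $0\le\beta\le1$ and that $v^+=u^+-u$. Put $S:=(2F(u)+|v|^2)^{1/2}$. Taking $x=u$ in \eqref{basic} gives $(S^+)^2\le S^2+2|e|S^+$, and so
\begin{equation}\label{energy}
S^+\le S+2|e|.
\end{equation}

In a complete run of length $\ell$ from $a$ to $p$, we have $F=\tilde f$ and $|e|\le3\delta$. Denote its iterates by $u^0=a,\dots,u^\ell=p$. Put $\alpha_i:=2/(i+2)$, $w^0:=a$, and $w^{i+1}:=u^i+(u^{i+1}-u^i)/\alpha_i$. The query in phase $i$ is then $(1-\alpha_i)u^i+\alpha_iw^i$. Let $W_0:=|a-x^*|$ and
\[
W_i^2:=\phi(u^i)^2/\alpha_{i-1}^2+|w^i-x^*|^2,\qquad i\ge1.
\]
Apply \eqref{basic} with $x=(1-\alpha_i)u^i+\alpha_ix^*$. Since $\alpha_0=1$ and $(1-\alpha_i)/\alpha_i^2\le1/\alpha_{i-1}^2$, we get
\[
W_{i+1}^2\le W_i^2+3\delta(i+2)W_{i+1}.
\]
Hence $W_i\le W_0+6\ell^2\delta$ for $i\le\ell$. The point $p$ is a convex combination of $w^1,\dots,w^\ell$. Using also \eqref{energy}, we conclude that
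\begin{subequations}\label{run}
\begin{align}
|p-x^*|&\le|a-x^*|+6\ell^2\delta,\label{run1}\\
\phi(p)&\le2|a-x^*|/\ell+12\ell\delta,\label{run2}\\
\phi(p)&\le\phi(a)+6\ell\delta.\label{run3}
\end{align}
\end{subequations}

\emph{Step 2: Interrupted runs.} Let $|z|_*\le R$, and drop the level index. In an interrupted run, $a$ and $\gamma$ keep their initial values. The update \eqref{gate} is an inexact step for
\[
F(x):=f(x)-f(a)-\nabla f(a)^\top(x-a),
\]
with $|e|\le R/\ell^2+2\delta$. Initially $S\le|u-a|+|v|\le2R/\ell$. By \eqref{energy}, we have $|v|\le4R/\ell+4\ell\delta$ during the rest of the run. The published point therefore satisfies
\begin{equation}\label{interrupted}
|p-x^*|\le6R+4\ell^2\delta.
\end{equation}
If $z$ is at rest and $\delta=0$, then $p=x^\circ$.

\emph{Step 3: Ancestors of the output.} Put $t_0:=s+k$, and let $P_i$ be the value of $p_i$ at time $t_i$. If $P_i$ was published by a complete run, let $t_{i+1}$ be the time at which this run began. The run then leads from $P_{i+1}$ to $P_i$. Otherwise stop and put $h:=i$. The process stops because only finitely many levels have acted. The point $P_h$ is an initial value or the result of an interrupted run, so it satisfies \eqref{interrupted} with $\ell=\ell_h$.

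If $t_i\ge s+2\tau_i$, then the interval $(t_i-2\tau_i,t_i)$ contains a whole run of level $i$. In that case the process continues and $t_{i+1}\ge t_i-2\tau_i$. Since $\sum_{l<i}\tau_l\le\tau_i$, induction shows that $k\ge4\tau_j$ implies $h>j$. Hence
\begin{equation}\label{height}
\nu(k)\le\ell_{h-1}\ \text{ if }h\ge1,\qquad\nu(k)=1\ \text{ if }h=0.
\end{equation}

Write $d_i:=|P_i-x^*|$. For $\delta=0$, inequalities \eqref{run} and \eqref{height} give $d_0\le d_h$ and $\phi(P_0)\le2d_h/\nu(k)$. When $h=0$, the second bound follows from $\phi(x)\le|x-x^*|$. Together with Step 2, this proves (a) and (b).

\emph{Step 4: Disturbances.} Let $\delta>0$ satisfy \eqref{margin}. Smoothness gives $\delta\le R/1000$, and convexity gives
\begin{equation}\label{growth}
|x-x^*|\le\max\{R,\tilde f(x)/(500\delta)\}\quad\text{for all }x.
\end{equation}
Let $i_*\ge1$ be the least index with $\ell_{i_*}^2\delta\ge R$.

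We claim that $d_i\le10\ell_i^2\delta$ for $i_*\le i\le h$. For $i=h$ this follows from \eqref{interrupted}. If it holds for $i+1$, then \eqref{run2} gives $\phi(P_i)\le92\ell_i\delta$. Thus $\tilde f(P_i)\le5000\ell_i^2\delta^2$, and \eqref{growth} proves the claim for $i$.

Put $g:=\min\{h,i_*\}$. By the claim, or by \eqref{interrupted} if $h<i_*$, we have $d_g\le40R$. Then \eqref{run1} gives
\[
d_0\le40R+6\delta\sum_{i<g}\ell_i^2\le48R.
\]
If $g=0$, then $\nu(k)=1$ and $\phi(P_0)\le40R$, which suffices. Otherwise put $\ell:=\ell_{g-1}<\sqrt{R/\delta}$. Using \eqref{run2} at level $g-1$ and \eqref{run3} at the lower levels, we find
\[
\phi(P_0)\le80R/\ell+18\ell\delta.
\]
If $g=h$, then $\ell\ge\nu(k)$. If $g=i_*$, then $\ell\ge\frac12\sqrt{R/\delta}$. In both cases $\phi(P_0)\le80R/\nu(k)+178\sqrt{R\delta}$, which proves (c). \QEDA

\subsection{Two Lemmas on Polynomials}
From now on $\lambda=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, so that $\theta/\pi\le\sqrt\lambda\le\theta/2$. The first lemma is a classical inequality of Bode type.

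\begin{lem}\label{lem:bode}
If $P$ is a polynomial of degree at most $d$ with $P(0)=1$, then
\[
\int_0^\pi\log|P(\lambda)|\,\frac{d\theta}\lambda\ge-2\pi d.
\]
\end{lem}

\emph{Proof.} It suffices to treat one factor $1-c\lambda$. For complex $c\notin[1,\infty)$ we have $\int_0^\pi(1-c\lambda)^{-1}d\theta=\pi(1-c)^{-1/2}$, with the principal root. Integration in $c$ gives
\[
\int_0^\pi\log(1-c\lambda)\,\frac{d\theta}\lambda=2\pi\big(\sqrt{1-c}-1\big),
\]
whose real part is at least $-2\pi$. For real $c\ge1$, let the imaginary part decrease to zero and use monotone convergence. \QEDA

The second lemma controls a matrix polynomial near $\lambda=0$ by its values elsewhere, at the price of discarding a few directions. Its proof begins with a standard trace computation for shift-invariant spaces.

\begin{lem}\label{lem:project}
Let $C(\lambda)=\lambda A(I+\lambda V)^{-1}B$, where the matrices are real, $V$ is nilpotent of size $d$, and $B$ has $m\le d$ columns. Put $\theta_0:=m/(120d)$ and
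\[
\Gamma:=\frac1\pi\int_{\theta_0}^\pi C(\lambda)^\top C(\lambda)\,\frac{d\theta}{\lambda^2}.
\]
There is an orthogonal projection $\Pi$ on $\mathbb{R}^m$, of corank at most $m/10$, such that
\[
\|C(\lambda)\Pi\|_F^2\le360\,\frac dm\,\lambda^2\operatorname{tr}\Gamma\qquad\text{for all }\lambda\in[0,1].
\]
\end{lem}

\emph{Proof.} Let $\mathcal{P}$ be the space of vector polynomials $p(\lambda)=A(I+\lambda V)^{-1}w$, $w\in\mathbb{R}^d$, with the norm $\|p\|^2=\frac1\pi\int_0^\pi|p|^2d\theta$. We first show that each evaluation map $\mathrm{ev}_\lambda:p\mapsto p(\lambda)$, $\lambda\in[0,1]$, satisfies
\begin{equation}\label{eval}
\|\mathrm{ev}_\lambda\|_F^2\le9d.
\end{equation}
Inverting the power series $4\zeta/(1-\zeta)^2$ gives a real nilpotent $Z$ with $V=4Z(I-Z)^{-2}$. With $z=e^{\mathrm{i}\theta}$ we have $I+\lambda V=(I-Z)^{-2}(I-zZ)(I-\bar zZ)$, and hence
\[
(I+\lambda V)^{-1}=\sum_{r\in\mathbb{Z}}z^rZ^{|r|}(I-Z)(I+Z)^{-1}.
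\]
So the elements of $\mathcal{P}$ are the sums $p=\sum_{r\in\mathbb{Z}}c_{|r|}z^r$ with $c_r=AZ^rw'$, $w'\in\mathbb{R}^d$. The sequences $c=(c_r)_{r\ge0}$ form a subspace $\mathcal{K}$ of $\ell^2$, of dimension at most $d$. By Parseval's identity, the map $p\mapsto c$ is a contraction.

The left shift restricts to a nilpotent operator $S$ on $\mathcal{K}$. The map $Qc:=c_0$ satisfies $Q^*Q=I-S^*S$ on $\mathcal{K}$. For $G(z):=Q(I-zS)^{-1}$ it follows that
\[
G(z)^*G(z)=(I-zS)^{-1}+(I-\bar zS^*)^{-1}-I.
\]
By nilpotency the trace of this operator is $\dim\mathcal{K}\le d$. Also $\|Q\|_F^2\le d$. Since $p(\lambda)=(G(z)+G(\bar z)-Q)c$, we obtain \eqref{eval}.

By \eqref{eval}, the quadratic form $\frac1\pi\int_0^{\theta_0}|p|^2d\theta$ on $\mathcal{P}$ has trace at most $9d\theta_0/\pi$. Its eigenvectors with eigenvalue above $1/2$ therefore span a space $\mathcal{P}_0$ of dimension at most $18d\theta_0/\pi\le m/20$. Likewise, the eigenvectors of $\Gamma$ with eigenvalue above $20\operatorname{tr}\Gamma/m$ span a space $\mathcal{U}_0$ of dimension at most $m/20$.

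Put $p_u:=C(\lambda)u/\lambda\in\mathcal{P}$. Let $\Pi$ project onto the vectors $u$ with $u\perp\mathcal{U}_0$ and $p_u\perp\mathcal{P}_0$. For these $u$, at least half of $\|p_u\|^2$ comes from $[\theta_0,\pi]$, so
\[
\|p_u\|^2\le2u^\top\Gamma u\le40|u|^2\operatorname{tr}\Gamma/m.
\]
Composing the map $u\mapsto p_{\Pi u}$ with $\lambda\,\mathrm{ev}_\lambda$ and using \eqref{eval} completes the proof. \QEDA

\subsection{Proof of Theorem \ref{thm:lower}}
In this subsection, the constants hidden in $\lesssim$ and $\gtrsim$ depend only on $q$. Let $K\ge K_0$ be an integer, where $K_0$ is large in terms of $q$, and let $T=K^{8J}$ for an integer $J\ge1$. We prove that
\begin{equation}\label{goal}
2\max_{k\le T}k^2\rho(k)\le K^2\ \Longrightarrow\ J\lesssim K^{17/3}\log^2K.
\end{equation}
This implies the theorem. Indeed, given a horizon $T'$, take the least integer $K\ge K_0$ with $K^2\ge2\max_{k\le T'}k^2\rho(k)$, and the largest $J\ge0$ with $K^{8J}\le T'$. Then $\log T'\le8(J+1)\log K\lesssim K^6$. For large $T'$ this forces $K>K_0$, and the minimality of $K$ gives the stated bound.

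\emph{Step 1: The responses.} Put $d:=qT$. Regard $V$ as a strictly lower triangular $d\times d$ matrix, and $H_t$ as a row vector padded with zeros. Let $E_s\in\mathbb{R}^d$ be the indicator vector of $\{l\ge qs\}$. For $0\le s,t\le T$ define
\[
N_{ts}(\lambda):=\lambda H_t(I+\lambda V)^{-1}E_s.
\]
Then $N_{ts}=0$ for $t\le s$. For $k=t-s>0$, the polynomial $1-N_{ts}$ has degree at most $qk$. By \eqref{method}, it is the output $x_t$ for $f(x)=\lambda x^2/2$ and $x^\circ=1$. The hypothesis of \eqref{goal} gives
\begin{equation}\label{decay}
|1-N_{ts}(\lambda)|\le\frac K{(t-s)\sqrt\lambda},\qquad t>s.
\end{equation}
Thus $\sin\psi\,(1-N_{ts}(\sin^2\psi))$ is a trigonometric polynomial of degree at most $2qk+1$ that is bounded by $K/k$ and vanishes at zero. By Bernstein's inequality its derivative is bounded by $3qK$. Consequently,
\begin{equation}\label{bounded}
|N_{ts}(\lambda)|\lesssim K\qquad\text{for all }\lambda\in[0,1].
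\end{equation}

\emph{Step 2: A matrix containing all scales.} For $1\le j\le J$, put $k_j:=K^{8j}$ and $n_j:=T/k_j$. The intervals of \emph{scale} $j$ are $[ik_j,(i+1)k_j]$, $0\le i<n_j$. Let $M(\lambda)$ be the square matrix indexed by the intervals of all scales, whose entry in row $X=[t_0,t_1]$ and column $Y=[s_0,s_1]$ is
\begin{equation}\label{entry}
M_{XY}:=N_{t_1s_0}-N_{t_1s_1}-N_{t_0s_0}+N_{t_0s_1}.
\end{equation}
It has the form $\lambda A(I+\lambda V)^{-1}B$ with constant $A$ and $B$. Let $M_{jl}$ be its block with rows of scale $j$ and columns of scale $l$.

Let $\Delta$ be the distance from the shorter of $X$ and $Y$ to the nearest endpoint of the other. For equal lengths the two choices agree. If $\Delta>0$, then \eqref{entry} vanishes when every $N_{ts}$ is replaced by $\mathbf{1}_{t>s}$. Hence \eqref{decay} and \eqref{bounded} give
\begin{equation}\label{entrybound}
|M_{XY}|\lesssim K\min\{1,1/(\Delta\theta)\},
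\end{equation}
where the minimum is $1$ if $\Delta=0$.

Fix an interval $X$ of scale at least $j$. As $Y$ ranges over scale $j$, the distance $\Delta$ is a multiple of $k_j$, and each value occurs at most four times. Therefore
\begin{equation}\label{rowsum}
\sum_{Y\text{ of scale }j}\big(M_{XY}^2+M_{YX}^2\big)\lesssim K^2\Big(1+\frac1{k_j\theta}\Big).
\end{equation}

\emph{Step 3: Separating the scales.} Let $C_j$ be the column of blocks $M_{lj}$ with $l\ge j$, and let $C_j'$ be the column of blocks $M_{jl}^\top$ with $l\ge j$. Each has $n_j$ columns and at most $2n_j$ rows. Lemma \ref{lem:project} applies to both, with $V$ and $V^\top$ respectively, and with $\theta_0=1/(120qk_j)$. By \eqref{rowsum}, we have $\operatorname{tr}\Gamma\lesssim n_jK^2k_j^3$. We obtain orthogonal projections $\Pi_j$ and $\Pi_j'$, of corank at most $n_j/10$, such that
\begin{equation}\label{low}
\|C_j\Pi_j\|_F^2+\|C_j'\Pi_j'\|_F^2\lesssim TK^2k_j^3\theta^4.
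\end{equation}
Let $\widetilde M$ have the blocks $\widetilde M_{jl}:=\Pi_j'M_{jl}\Pi_l$. The projections do not depend on $\lambda$, so
\begin{equation}\label{realization}
\widetilde M(\lambda)=\lambda\widetilde A(I+\lambda V)^{-1}\widetilde B
\end{equation}
for constant matrices $\widetilde A$ and $\widetilde B$.

\emph{Step 4: Every scale contributes.} Replacing $N_{ts}$ by $\mathbf{1}_{t>s}$ turns $M_{jj}$ into the matrix $U$ with $1$ on the diagonal, $-1$ on the subdiagonal, and zeros elsewhere. It satisfies $\|U\|\le2$ and $\|U\|_F^2\ge n_j$. The difference $U-\Pi_j'U\Pi_j$ has rank at most $n_j/5$. By the Eckart--Young theorem,
\[
\|\Pi_j'U\Pi_j\|_F^2\ge n_j-4n_j/5=n_j/5.
\]
Summing the squares of \eqref{decay} over multiples $s<t$ of $k_j$ gives
\[
\|M_{jj}-U\|_F\lesssim\sqrt{n_j}\,K/(k_j\theta).
\]
Hence $\|\widetilde M_{jj}\|_F\ge\sqrt{n_j}/5$ for $\theta\ge c_0K/k_j$, where $c_0$ is a sufficiently large constant. This threshold is below $\pi/2$ if $K_0$ is large, because $k_j\ge K^8$. Integrating and summing over $j$, we find
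\begin{equation}\label{gain}
\int_0^\pi\|\widetilde M\|_F^2\,\frac{d\theta}\lambda\gtrsim\frac{JT}K.
\end{equation}

\emph{Step 5: The matrix is bounded up to a small error.} Put $\theta_j:=K^{-4/3}/k_j$. Let $M_{jj}^{\rm near}$ keep the entries of $M_{jj}$ with $\Delta\le K^8k_j$ and replace the others by zero. Let $D(\theta)$ be block diagonal, with $j$th block $\Pi_j'M_{jj}^{\rm near}\Pi_j$ for $\theta\ge\theta_j$ and zero for $\theta<\theta_j$.

For $\theta\ge\theta_j$, inequality \eqref{entrybound} bounds the absolute row and column sums of $M_{jj}^{\rm near}$ by a constant times $K(1+K^{4/3}\sum_{i=1}^{K^8}1/i)$. Thus there is a number $\Lambda$, independent of $\theta$, with
\begin{equation}\label{norm}
\|D(\theta)\|\le\Lambda\lesssim K^{7/3}\log K.
\end{equation}
We claim that the error $\mathcal{E}:=\widetilde M-D$ satisfies
\begin{equation}\label{error}
\int_0^\pi\|\mathcal{E}\|_F^2\,\frac{d\theta}\lambda\lesssim\frac{JT}{K^2}.
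\end{equation}

Fix $j$, and consider the blocks of $\mathcal{E}$ whose smaller scale index is $j$. By \eqref{low}, their contribution from $\theta<\theta_j$ is
\[
\lesssim TK^2(k_j\theta_j)^3=T/K^2.
\]
For $\theta\ge\theta_j$ we drop the projections, which can only increase Frobenius norms. By \eqref{entrybound}, the entries of $M_{jj}$ with $\Delta>K^8k_j$ contribute
\[
\lesssim\int_{\theta_j}^\pi\frac{n_jK^2}{K^8k_j^2\theta^2}\,\frac{d\theta}{\theta^2}\lesssim\frac T{K^6(k_j\theta_j)^3}=\frac T{K^2}.
\]
There are at most $2n_j/K^8$ intervals of scale greater than $j$. By \eqref{rowsum}, the off-diagonal blocks therefore contribute
\[
\lesssim\frac{n_j}{K^6}\int_{\theta_j}^\pi\Big(1+\frac1{k_j\theta}\Big)\frac{d\theta}{\theta^2}\lesssim\frac T{K^6(k_j\theta_j)^2}\le\frac T{K^2}.
\]
Summing over $j$ proves \eqref{error}.

\emph{Step 6: The determinant.} Put $c:=1/(4\Lambda^2)$ and
\[
P(\lambda):=\det\big(I-c\,\widetilde M(\lambda)\widetilde M(\lambda)^\top\big).
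\]
We have $\det(I+\lambda V)=1$. Using \eqref{realization}, a Schur complement, and the identity $\det(I-XY)=\det(I-YX)$, we get
\[
P(\lambda)=\det\begin{pmatrix}I+\lambda V&c\lambda\widetilde B\widetilde B^\top\\ \lambda\widetilde A^\top\widetilde A&I+\lambda V^\top\end{pmatrix}.
\]
So $P(0)=1$, and $P$ has degree at most $2d=2qT$.

Let $\sigma_i$ be the singular values of $\widetilde M$ in decreasing order. Weyl's inequality gives $\sigma_i\le\Lambda+\sigma_i(\mathcal{E})$. Whenever $c\sigma_i^2>1$, we have $\sigma_i>2\Lambda$ and hence $\sigma_i\le2\sigma_i(\mathcal{E})$. For $x\ge0$ one has $\log|1-x|\le-x+2x\mathbf{1}_{x>1}$. Applying this with $x=c\sigma_i^2$ and summing over $i$ yields
\[
\log|P(\lambda)|\le-c\|\widetilde M\|_F^2+8c\|\mathcal{E}\|_F^2.
\]
Integrate against $d\theta/\lambda$. If $K_0$ is large, then \eqref{gain} and \eqref{error} show that the integral of the second term is at most half the absolute value of that of the first. Lemma \ref{lem:bode} now gives
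\[
\frac{cJT}K\lesssim-\int_0^\pi\log|P(\lambda)|\,\frac{d\theta}\lambda\le4\pi qT.
\]
By \eqref{norm}, it follows that $J\lesssim K\Lambda^2\lesssim K^{17/3}\log^2K$. This proves \eqref{goal} and the theorem. \QEDA

\end{document}
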